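# A Short Proof of the Approximation Ratio for Joint Slice Selection and Edge Resource Management

Claude

*Autonomous unpublished manuscript*

**Abstract**—In a sliced edge computing system, the operator decides where each task runs and how radio and computing resources are divided. Jošilo and Dán showed that best responses under square-root resource sharing give a 2.62-approximation to the minimum total completion time of atomic tasks. Their proof first solves the resource allocation problem and then analyzes a congestion game. We give a short, self-contained proof, for the same model and algorithm and with the same constant $(3+\sqrt5)/2$, that does not solve the allocation problem at all. One weighted Cauchy–Schwarz inequality compares the output of the algorithm directly with an arbitrary solution.

## I. Introduction

Network slicing lets several logical networks share the same access points and edge clouds. The completion time of an offloaded task then depends on where the task is sent, on the bandwidth of its slice, and on its share of the resources inside the slice.

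Jošilo and Dán [1] combined these choices in the *Joint Slice Selection and Edge Resource Management* (JSS-ERM) problem. Their main result [1, Theorem 10] is that the *choose offloading slice* (COS) algorithm has approximation ratio at most $(3+\sqrt5)/2<2.62$. The proof has two stages. The first uses convexity and the Karush–Kuhn–Tucker (KKT) conditions to derive square-root sharing policies, and decomposes the problem accordingly. The second compares two outcomes of the resulting congestion game, by an argument that goes back to Awerbuch, Azar and Epstein [2].

In this paper we show that the first stage can be omitted without lengthening the second. The idea is to use the resource shares of the competing solution, whatever they are, as the weights in the Cauchy–Schwarz inequality. One factor is then exactly the cost of that solution, and the capacity constraints bound the other by the cost of the algorithm.

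Sections II–IV define the model, the problem and the sharing policy. Section V contains the proof, and Section VI gives three side results. Section VII reviews related work and Section VIII concludes.

## II. System Model

We use the model of [1], with finite sets $\mathcal N=\{1,\dots,N\}$ of wireless devices (WDs), $\mathcal A$ of access points (APs), $\mathcal C$ of edge clouds (ECs) and $\mathcal S$ of slices. Each WD $i$ has one indivisible task. Its decision is either $d_i=i$, meaning local execution, or $d_i=(a,c,s)$, meaning offloading via AP $a$ to EC $c$ in slice $s$. We write $\mathbf d=(d_i)_{i\in\mathcal N}$.

### A. Communication Resources

Slice $s$ receives a fraction $b_a^s$ of AP $a$, and passes a fraction $w_{i,a}^s$ of this to WD $i$. With input size $D_i$ and physical rate $R_{i,a}$, the upload takes time $D_i/(b_a^sw_{i,a}^sR_{i,a})$.

### B. Computing Resources

Slice $s$ has computing capability $F_c^s$ at EC $c$, of which WD $i$ receives a fraction $w_{i,c}^s$. The task needs $L_{i,s}$ instructions there, and takes time $L_{i,s}/(w_{i,c}^sF_c^s)$. Local execution takes time $T_i=L_i/F_i^l$, where $L_i$ and $F_i^l$ are the local instruction count and capability.

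Task sizes and local times are positive and finite. Offloading decisions that can never complete, such as those with $F_c^s=0$, are excluded.

### C. Cost Model

We call each AP $a$, each pair $(c,s)$ and each local processor $i$ a *resource*. Decision $d_i=i$ uses the set of resources $\mathcal R(d_i)=\{i\}$, and $d_i=(a,c,s)$ uses $\mathcal R(d_i)=\{a,(c,s)\}$. Let $O_r(\mathbf d)$ be the set of WDs that use resource $r$, and $O_{(a,s)}(\mathbf d)$ the set of WDs that use AP $a$ in slice $s$. Define *weights* $q_{i,r}$ and *shares* $x_{i,r}$ by

$$
\begin{aligned}
q_{i,a}&=\sqrt{D_i/R_{i,a}}, & x_{i,a}&=b_a^sw_{i,a}^s,\\
q_{i,(c,s)}&=\sqrt{L_{i,s}/F_c^s}, & x_{i,(c,s)}&=w_{i,c}^s,\\
q_{i,i}&=\sqrt{T_i}, & x_{i,i}&=1.
\end{aligned}\tag{1}
$$

The completion time of WD $i$ and the system cost are then

$$
C_i(\mathbf d,\mathbf x)=\sum_{r\in\mathcal R(d_i)}\frac{q_{i,r}^2}{x_{i,r}},
\qquad
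C(\mathbf d,\mathbf x)=\sum_{i\in\mathcal N}C_i(\mathbf d,\mathbf x).\tag{2}
$$

## III. Problem Formulation

The JSS-ERM problem is to minimize $C(\mathbf d,\mathbf x)$ over the decisions $\mathbf d$ and the nonnegative coefficients $b,w$, subject to

$$
C_i(\mathbf d,\mathbf x)\le T_i\quad\text{for all } i,\tag{3}
$$

$$
\sum_{s\in\mathcal S}b_a^s\le1,\qquad
\sum_{i\in O_{(a,s)}(\mathbf d)}w_{i,a}^s\le1,\qquad
\sum_{i\in O_{(c,s)}(\mathbf d)}w_{i,c}^s\le1
\quad\text{for all } a,c,s.\tag{4}
$$

A *solution* is a choice of decisions and coefficients that satisfies (4) and has finite cost, so all shares in (2) are positive. It is *feasible* if it also satisfies (3). Every solution obeys

$$
\sum_{i\in O_r(\mathbf d)}x_{i,r}\le1\quad\text{for every resource } r.\tag{5}
$$

Indeed, for an AP the sum is $\sum_s b_a^s\sum_{i\in O_{(a,s)}(\mathbf d)}w_{i,a}^s\le1$, and for the other resources the claim is immediate.

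## IV. Edge Resource Allocation

Define the *load* of resource $r$ as $Q_r(\mathbf d)=\sum_{i\in O_r(\mathbf d)}q_{i,r}$, and let $Q_a^s(\mathbf d)=\sum_{i\in O_{(a,s)}(\mathbf d)}q_{i,a}$. The algorithm of [1] uses the *square-root policy*

$$
b_a^s=\frac{Q_a^s(\mathbf d)}{Q_a(\mathbf d)},\qquad
w_{i,a}^s=\frac{q_{i,a}}{Q_a^s(\mathbf d)},\qquad
w_{i,c}^s=\frac{q_{i,(c,s)}}{Q_{(c,s)}(\mathbf d)},\tag{6}
$$

with unused coefficients set to zero. We take (6) only as part of the definition of the algorithm, and assume nothing about its optimality.

These coefficients satisfy (4), and they give $x_{i,r}=q_{i,r}/Q_r(\mathbf d)$ for all $r\in\mathcal R(d_i)$. By (2), the costs under this policy are

$$
\bar C_i(\mathbf d)=\sum_{r\in\mathcal R(d_i)}q_{i,r}Q_r(\mathbf d),
\qquad
\bar C(\mathbf d)=\sum_i\bar C_i(\mathbf d)=\sum_rQ_r(\mathbf d)^2.\tag{7}
$$

## V. Approximation Ratio of the COS Algorithm

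The COS algorithm begins with every task executed locally. As long as some WD $i$ can strictly lower $\bar C_i$ by changing its own decision, one such WD switches to a best decision. The output is the final vector $\mathbf d^*$ with the coefficients (6).

**Theorem 1.** *For every order of updates, the COS algorithm stops after finitely many steps at a feasible solution of the JSS-ERM problem. For every solution $(\mathbf d,\mathbf x)$, and in particular for an optimal one,*

$$
\bar C(\mathbf d^*)\le\frac{3+\sqrt5}{2}\,C(\mathbf d,\mathbf x).
$$

*Proof.* **Termination.** Let

$$
\Psi(\mathbf d)=\sum_r\ \sum_{\substack{j,k\in O_r(\mathbf d)\\ j\le k}}q_{j,r}\,q_{k,r}.
$$

The terms that involve WD $i$ add up to $\bar C_i(\mathbf d)$, and the remaining terms do not depend on $d_i$. Each update therefore lowers $\Psi$ by exactly the gain of the WD that moves. There are finitely many decision vectors, so the algorithm stops.

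**Feasibility.** At $\mathbf d^*$ no WD gains by switching to local execution. Hence $\bar C_i(\mathbf d^*)\le T_i$, which is (3).

**Ratio.** Put $Q_r^*=Q_r(\mathbf d^*)$, $X=\bar C(\mathbf d^*)=\sum_r(Q_r^*)^2$ and $Y=C(\mathbf d,\mathbf x)$. Below, $\sum_{i,r}$ runs over the pairs with $r\in\mathcal R(d_i)$.

If WD $i$ alone switches from $d_i^*$ to $d_i$, it does not gain, and each $r\in\mathcal R(d_i)$ then has load at most $q_{i,r}+Q_r^*$. Thus

$$
X\le\sum_i\bar C_i(d_i,\mathbf d_{-i}^*)\le\sum_{i,r}q_{i,r}^2+\sum_{i,r}q_{i,r}Q_r^*.\tag{8}
$$

The first sum on the right is at most $Y$, because $x_{i,r}\le1$. For the second, the Cauchy–Schwarz inequality, followed by (2) and (5), gives

$$
\Big(\sum_{i,r}q_{i,r}Q_r^*\Big)^2\le\Big(\sum_{i,r}\frac{q_{i,r}^2}{x_{i,r}}\Big)\Big(\sum_{i,r}x_{i,r}(Q_r^*)^2\Big)\le YX.\tag{9}
$$

So $X\le Y+\sqrt{XY}$. For $t=\sqrt{X/Y}$ this reads $t^2\le1+t$, whence $t\le(1+\sqrt5)/2$ and $X/Y\le(3+\sqrt5)/2$. ∎

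### A. Discussion

The proof has no counterpart of Lemma 1, Propositions 1–2 or Theorems 2–3 of [1]. It needs no Hessian, Lagrangian or decomposition, and it never forms the loads of the competing solution.

The two-stage proof can also be shortened by standard means, namely by replacing the KKT analysis with the Cauchy–Schwarz inequality on each resource. That version still needs an optimality lemma for (6), a reduction to the discrete problem, and a second Cauchy–Schwarz inequality across resources. Here (9) takes the place of all three.

Skipping the first stage also avoids a difficulty with constraint (3). Lemma 1 of [1] asserts that (6) solves the allocation problem whenever (3) can be met, but (6) may violate (3). Let two WDs with $T_1=5$ and $T_2=16$ use the same AP, EC and slice, with weights $1$ and $2$, respectively, on both resources. Equal shares give the feasible times $4$ and $16$, whereas (6) gives WD 1 the time $6$. Our proof needs (6) to satisfy (3) only at $\mathbf d^*$, where it does.

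## VI. Further Results

Nothing in this section is needed for Theorem 1.

### A. Fixed Inter-Slice Shares

Theorem 1 does not require the competing solution to satisfy (3). Taking its coefficients from (6) gives $\bar C(\mathbf d^*)\le\frac{3+\sqrt5}{2}\min_{\mathbf d}\bar C(\mathbf d)$, which is [1, Theorem 9]. The next result covers prescribed constant coefficients $b_a^s$, the case treated in the proofs of [1, Theorems 5 and 8].

**Proposition 1.** *Fix inter-slice coefficients $b_a^s$ that do not depend on $\mathbf d$, and run COS with only the coefficients $w$ taken from (6). Then the conclusions of Theorem 1 hold, with the comparison restricted to solutions that use the same $b_a^s$.*

*Proof.* Exclude the decisions with $b_a^s=0$. Replace each AP $a$ by the resources $(a,s)$ with $b_a^s>0$, with weights $q_{i,a}/\sqrt{b_a^s}$ and shares $w_{i,a}^s$. Then (2), (5) and (7) still hold, so the proof of Theorem 1 applies unchanged. ∎

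### B. Problem Complexity

Inequality (9) is valid for any decision vector $\mathbf d^*$. For $\mathbf d^*=\mathbf d$ its left side is $X^2$, so every solution satisfies

$$
\bar C(\mathbf d)\le C(\mathbf d,\mathbf x).\tag{10}
$$

This recovers [1, Theorem 1], by a variant of the sum-of-squares reduction used there.

**Proposition 2.** *The JSS-ERM problem is NP-hard.*

*Proof.* It is NP-complete to decide whether positive integers $z_1,\dots,z_N$ with sum $Z$ can be split into two parts of equal sum [3]. Take one slice, two APs and one EC. Give WD $i$ weight $z_i$ on all three shared resources, and let $T_i=2Z^2$.

Assigning the WDs to the APs by an equal split and using (6) gives cost $3Z^2/2$. This is below every $T_i$, so the solution is feasible. Conversely, a solution of cost at most $3Z^2/2$ offloads every task. Its AP loads satisfy $Q_1+Q_2=Z$ and, by (10), $Z^2+Q_1^2+Q_2^2\le3Z^2/2$. Hence $Q_1=Q_2$. ∎

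### C. Computational Cost

Theorem 1, like [1, Theorem 10], gives no rate of convergence. A separate statement, [1, Theorem 7], bounds the number of updates. With the parameter choice suggested in its proof, that bound is $O(\log(\sum_iT_i/\Psi^{\min}))$, where $\Psi^{\min}=\min_{\mathbf d}\Psi(\mathbf d)$.

We do not reprove this bound, because it fails in that form. Take one slice, $N$ APs and $N$ ECs, with weight $1$ on all shared resources and $T_i=4$. A WD that computes locally can always find an idle AP and an idle EC, so at least $N$ updates occur. Yet $\sum_iT_i/\Psi^{\min}=4N/2N=2$.

A valid bound for a modified algorithm follows from (9) and a standard convergence argument (cf. [4]). Let $g_i=\bar C_i(\mathbf d)-\min_{d_i'}\bar C_i(d_i',\mathbf d_{-i})$ be the gain available to WD $i$ at the current vector $\mathbf d$.

**Proposition 3.** *Start from local execution and use (6). While $\sum_ig_i>\bar C/2000$, let a WD with the largest gain switch to a best decision. Afterwards, while some WD violates (3), return it to local execution. This yields a feasible 2.62-approximation in at most $2000N\ln(\sum_iT_i/\Psi^{\min})+N$ updates.*

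*Proof.* Initially $\Psi=\sum_iT_i$. Since $\Psi\le\bar C$, each update of the first phase multiplies $\Psi$ by at most $1-1/(2000N)$. This gives the first term of the bound.

Let $\mathbf d^*$ be the vector at the end of that phase, and define $X$ and $Y$ as before. Then (8) holds with $X-\sum_ig_i$ on the left, so $0.9995X\le Y+\sqrt{XY}$. Since $1/2.62+1/\sqrt{2.62}<0.9995$, we obtain $X\le2.62Y$.

In the second phase each WD moves at most once. A move lowers the cost of that WD and raises no other cost, and at the end (3) holds. ∎

## VII. Related Work

The closest work is [1], to which the model, the algorithm and the approximation guarantee are due. Its authors had earlier studied offloading without slices as a Stackelberg game [5]. Liu et al. [6] treat a related problem with heterogeneous servers, also by decomposition into two subproblems. Square-root allocation goes back at least to Kleinrock's work on capacity assignment [7].

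A second line of work concerns weighted congestion games with affine costs. The function $\Psi$ is their known potential, due to Fotakis, Kontogiannis and Spirakis [8] and, for resource-dependent weights, to Harks, Klimm and Möhring [9]. The deviation bound (8), and the use of Cauchy–Schwarz to reach $t^2\le1+t$, come from [2]. Other proofs of the constant use linear programming duality [10] or semidefinite vector fitting [11]. These bounds compare two outcomes of the congestion game, so applying them to JSS-ERM still requires the reduction (10). Comparing an equilibrium under one policy with an optimum under another is familiar from coordination mechanisms for scheduling [12], [11].

Our contribution is the share-weighted form (9) of the argument in [2], which applies directly to the mixed-integer problem. We are not aware of an earlier proof of Theorem 1 that proceeds this way.

## VIII. Conclusion

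We have proved that the COS algorithm terminates at a feasible solution whose cost is within a factor $(3+\sqrt5)/2$ of the optimum, without determining the optimal resource allocation. The proof uses only two facts about the competing solution: time is inversely proportional to share, and the shares of each resource sum to at most one.
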